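# A short proof for the simultaneous confidence band comparing variance functions of two samples based on deterministic designs

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given for the theorem of Zhong and Yang (2020) on the simultaneous confidence band (SCB) for the ratio of two variance functions. The setting is theirs: two independent regression samples of comparable size on equally spaced designs, smooth mean and variance functions, a strong approximation for the squared errors, an undersmoothed bandwidth and a suitable number of knots. The conclusion is unchanged, one assumption is dropped, and the range of knot numbers is enlarged. Summation by parts reduces the stochastic remainders to maxima of partial sums, and one application of Doob's inequality controls the noise in the estimated mean. The Gumbel limit is proved directly. Beyond basic probability, only textbook properties of B-splines are quoted.

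**Keywords** B-spline · Brownian motion · Gumbel limit · Maximal inequality · Summation by parts · Variance ratio

## 1 Introduction

A simultaneous confidence band (SCB) covers an unknown curve on a whole interval with prescribed probability. The standard way to justify one goes back to Bickel and Rosenblatt (1973): approximate the estimation error by a stationary Gaussian process and find the limit law of its maximum. Eubank and Speckman (1993) did this for a regression mean on a fixed design. For variance functions one must also control the effect of estimating the mean, a question studied by Hall and Carroll (1989). SCBs for one variance function were obtained by Zhao and Wu (2008) for time series, Cai and Yang (2015) for random designs, and Cai et al. (2019) for deterministic designs.

Zhong and Yang (2020) considered two independent samples

$$
Y_{s,i}=m_s(i/n_s)+\sigma_s(i/n_s)\,\varepsilon_{s,i},\qquad 1\le i\le n_s,\quad s=1,2, \tag{1}
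$$

and derived an asymptotically correct SCB for $\sigma_1^2/\sigma_2^2$. Their proof, the only one known to us, imports its main steps. The replacement of residuals by errors is Theorem 2 of Cai et al. (2019). Three lemmas from that paper supply the bias bounds and a chain of three Gaussian approximations. The limit law is taken from Leadbetter et al. (1983).

The proof below uses none of these results. It rests on three observations.

1. The theorem only needs remainders of order $o_p\{(nh\log n)^{-1/2}\}$, where $n$ is the smaller sample size and $h$ the bandwidth. At this accuracy a kernel average can be bounded by the largest partial sum of its input. One identity therefore serves for the bias, the heteroscedasticity, the residuals and the passage to Brownian motion.
2. If $P$ is the least squares projection and $e$ the error vector, the partial sums of $e_i(Pe)_i$ are inner products of two values of one martingale. Doob's inequality bounds them by the rank of $P$, with no Gaussian approximation and no spline structure.
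3. The limiting process is mean square differentiable and has finite range. Its Gumbel limit follows from a planar rotation, Chebyshev's inequality and independence of blocks.

We have not seen the second observation used for this problem. The other ingredients have known sources. Integration by parts against a strong approximation is already in Bickel and Rosenblatt (1973). Proposition 1 is classical, and only its proof is tailored to the present process. In that proof, the upper bound is Rice's upcrossing bound in the geometric form of Hotelling and Naiman; see Johnstone and Siegmund (1989). The lower bound splits an event by the location of a grid maximum, as Dieker and Yakir (2014, Proposition 4) do for Pickands' constants; see also Albin and Choi (2010). The blocking goes back to Watson (1954). Lemma 2 is a known type of spline bound (de Boor 1976; Huang 2003), proved here by the band matrix argument of Demko (1977) and Demko et al. (1984).

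Section 2 states the theorem, Section 3 decomposes the error, and Section 4 concludes. The Appendix contains the lemmas and all proofs.

## 2 Main result

Let $\hat m_s$ be the least squares fit to sample $s$ among splines of order $p$ on $[0,1]$ with $N_s$ equally spaced interior knots. Put $\hat e_{s,i}=Y_{s,i}-\hat m_s(i/n_s)$ and $K_h(u)=h^{-1}K(u/h)$. The spline-kernel estimator is

$$
\hat\sigma_s^2(x)=\frac{\sum_{i=1}^{n_s}K_h(i/n_s-x)\,\hat e_{s,i}^2}{\sum_{i=1}^{n_s}K_h(i/n_s-x)},\qquad x\in\mathcal I_n=[h,1-h].
$$

Write $n=\min(n_1,n_2)$, $\mu_{s,4}=\mathbb E\varepsilon_{s,1}^4$ and $\eta_{s,i}=(\varepsilon_{s,i}^2-1)/(\mu_{s,4}-1)^{1/2}$. The notation $c_n\ll d_n$ means $c_n/d_n\to0$. The following conditions are imposed for $s=1,2$.

**(C1)** $m_s\in C^p[0,1]$ for an integer $p\ge2$.

**(C2)** The errors $\varepsilon_{s,i}$ are i.i.d. within each sample, with mean $0$, variance $1$ and $1<\mu_{s,4}<\infty$. The function $\sigma_s^2$ is positive on $[0,1]$ and has a $\theta_0$-Hölder derivative of order $p_0-1$, for an integer $p_0\ge2$ and $\theta_0\in(0,1]$.

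**(C3)** $n_1/n_2$ is bounded away from $0$ and $\infty$.

**(C4)** For some $\beta\in(0,1/2)$, the errors can be coupled with i.i.d. $N(0,1)$ variables $Z_{s,i}$, which may depend on $n_s$, so that $\max_{k\le n_s}\left|\sum_{i\le k}(\eta_{s,i}-Z_{s,i})\right|=O_p(n^\beta)$.

**(C5)** $K\in C^1(\mathbb R)$ is supported on $[-1,1]$, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<p_0$.

**(C6)** $n^{2\beta-1}\log n\ll h\ll(n\log n)^{-1/(2\theta_0+2p_0-1)}$.

**(C7)** $\max\{(nh\log n)^{1/(4p)},\,(h^{-1}\log n)^{1/(2p)}\}\ll N_s\ll(nh/\log n)^{1/2}$.

These conditions follow from Assumptions (A1)–(A8) of Zhong and Yang (2020), who take $h=\max(h_{n_1},h_{n_2})$. Conditions (C1)–(C3) and (C5) restate their (A1)–(A3) and (A6); the inequality $\mu_{s,4}>1$ is implicit in their definition of $\eta_{s,i}$. Their (A4) gives (C4) with $\beta=\max(\beta_1',\beta_2')$. Their (A7) includes

$$
n_s^{2\beta_s'-1}\log n_s\ll h_{n_s}\ll(n_s\log n_s)^{-1/(2\theta_0+2p_0-1)},
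$$

which gives (C6) by (C3). Their (A8) includes

$$
N_s^{4p}\gg n_s,\qquad N_s^{2(p-1)}\gg h_{n_s}^{-1}\log n_s,\qquad N_s^3\ll n_sh_{n_s}/\log n_s,
$$

which gives (C7) because $h_{n_s}\le h$ and $h\log n\to0$. Their (A5), a second strong approximation for the errors themselves, is not needed.

Define

$$
\kappa^2=\int K^2,\qquad C_K=\kappa^{-2}\int (K')^2,\qquad a_h=\{2\log(1/h)\}^{1/2},\qquad b_h=a_h+\frac{1}{2a_h}\log\frac{C_K}{4\pi^2},
$$

$$
v_{n,s}^2=\frac{(\mu_{s,4}-1)\kappa^2}{n_sh},\qquad v_n=(v_{n,1}^2+v_{n,2}^2)^{1/2},\qquad \rho_n=(nh\log n)^{-1/2}.
$$

For a two-sided Brownian motion $W$, let

$$
\zeta(t)=-\kappa^{-1}\int_{-1}^1K'(u)W(t+u)\,du=\kappa^{-1}\int K(y-t)\,dW(y). \tag{2}
$$

This is a continuous stationary Gaussian process with mean $0$ and variance $1$.

**Proposition 1** *Under (C5), for every $z\in\mathbb R$, as $h\to0$,*

$$
\mathbb P\Big[a_h\Big\{\sup_{1\le t\le h^{-1}-1}|\zeta(t)|-b_h\Big\}\le z\Big]\to\exp(-2e^{-z}).
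$$

**Proposition 2** *Under (C1)–(C7), as $n\to\infty$, both $\hat\sigma_s^2$ are positive on $\mathcal I_n$ with probability tending to one. On a suitable probability space there are independent copies $\zeta_1,\zeta_2$ of $\zeta$, depending on $n_1,n_2$, such that*

$$
\sup_{x\in\mathcal I_n}\left|\ln\frac{\hat\sigma_s^2(x)}{\sigma_s^2(x)}-v_{n,s}\,\zeta_s(x/h)\right|=o_p(\rho_n),\qquad s=1,2.
$$

Logarithms of the estimators are always taken on this positivity event. The two propositions yield Theorem 1 of Zhong and Yang (2020).

**Theorem 1** *In model (1) with independent samples, assume (C1)–(C7), or in particular (A1)–(A8) of Zhong and Yang (2020). Then for every $z\in\mathbb R$, as $n\to\infty$,*

$$
\mathbb P\left[a_h\left\{v_n^{-1}\sup_{x\in\mathcal I_n}\left|\ln\frac{\hat\sigma_1^2(x)}{\hat\sigma_2^2(x)}-\ln\frac{\sigma_1^2(x)}{\sigma_2^2(x)}\right|-b_h\right\}\le z\right]\to\exp(-2e^{-z}). \tag{3}
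$$

*For $\alpha\in(0,1)$, let $q_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}$ and $w_n=v_n(a_h^{-1}q_\alpha+b_h)$. Then*

$$
\mathbb P\left\{\ln\frac{\sigma_1^2(x)}{\sigma_2^2(x)}\in\ln\frac{\hat\sigma_1^2(x)}{\hat\sigma_2^2(x)}\pm w_n\ \text{ for all }x\in\mathcal I_n\right\}\to1-\alpha,
$$

$$
\mathbb P\left\{\frac{\hat\sigma_1^2(x)}{\hat\sigma_2^2(x)}e^{-w_n}\le\frac{\sigma_1^2(x)}{\sigma_2^2(x)}\le\frac{\hat\sigma_1^2(x)}{\hat\sigma_2^2(x)}e^{w_n}\ \text{ for all }x\in\mathcal I_n\right\}\to1-\alpha.
$$

## 3 Error decomposition

Fix one sample, drop the index $s$, and write $n$ for its size. By (C3) this changes no order of magnitude. Functions on $[0,1]$ are identified with their vectors of values at the design points, and products of vectors are entrywise. For $c\in\mathbb R^n$ put

$$
\mathcal Kc(x)=\frac1n\sum_{i=1}^nK_h(i/n-x)c_i,\qquad S_c(t)=\sum_{1\le i\le t}c_i,\qquad \|c\|_*=\max_{k\le n}|S_c(k)|.
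$$

Let $\hat f=\mathcal K1$, $e=\sigma\varepsilon$ and $\nu=\mu_4-1$. Since $e^2=\sigma^2+\nu^{1/2}\sigma^2\eta$,

$$
\hat f(x)\{\hat\sigma^2(x)-\sigma^2(x)\}=\nu^{1/2}\sigma^2(x)\,\mathcal K\eta(x)+A(x)+B(x)+R(x), \tag{4}
$$

where

$$
\begin{aligned}
A(x)&=\mathcal K(\sigma^2)(x)-\sigma^2(x)\hat f(x),\\
B(x)&=\nu^{1/2}\{\mathcal K(\sigma^2\eta)(x)-\sigma^2(x)\mathcal K\eta(x)\},\\
R(x)&=\mathcal K(\hat e^2-e^2)(x).
\end{aligned}
$$

The first term on the right of (4) produces the Gaussian process. The term $A$ is the smoothing bias, $B$ comes from the variation of $\sigma^2$ within a window, and $R$ is the cost of estimating the mean.

**Proposition 3** *Under (C1)–(C3) and (C5)–(C7),*

$$
\sup_{x\in\mathcal I_n}|R(x)|=O_p\left(N^{-2p}+\frac{n^{1/2}N^{-p}+N}{nh}\right).
$$

Conditions (C6) and (C7) make every remainder small compared with $\rho_n$. Rearranging them gives, respectively,

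$$
h^{p_0-1+\theta_0}+n^{-1/2}+\frac{n^\beta}{nh}\ll\rho_n,\qquad N^{-2p}+\frac{n^{1/2}N^{-p}+N}{nh}\ll\rho_n. \tag{5}
$$

They also imply $h\to0$, $nh\to\infty$, $N\to\infty$ and $N/n\to0$.

## 4 Conclusions

The additive and multiplicative SCBs of Zhong and Yang (2020) are valid under (C1)–(C7), and their justification needs only three short lemmas and standard maximal inequalities. As in their Theorem 1, the width $w_n$ involves the true fourth moments. Their implementation with estimated moments and data-driven tuning is not analyzed here. Their auxiliary Proposition 2, an $o_p(n^{-1/2})$ comparison with the estimator that knows the mean, is neither used nor reproved, since the bound in Proposition 3 suffices for the theorem.

## Appendix

Below, $C$ denotes a constant that does not depend on $n$ or $x$. The Euclidean norm is $\|\cdot\|$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and, for matrices, the largest absolute row sum.

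**Lemma 1** *Let $\psi\in C^1[-1,1]$ satisfy $\psi(\pm1)=0$, and extend it by zero. For $c\in\mathbb R^n$ and $x\in\mathcal I_n$,*

$$
\sum_{i=1}^n\psi\Big(\frac{i/n-x}{h}\Big)c_i=-\int_{-1}^1\psi'(u)\,S_c(nx+nhu)\,du .
$$

*In particular, the left side is at most $\|c\|_*\int|\psi'|$ in absolute value, and under (C5), $\sup_{\mathcal I_n}|\mathcal Kc|\le C\|c\|_*/(nh)$.*

*Proof* For every real $y$ we have $\psi(y)=-\int_{-1}^1\psi'(u)\mathbf 1\{y\le u\}\,du$. Take $y=(i/n-x)/h$, multiply by $c_i$ and sum. ∎

For the next lemma, put $\delta=1/(N+1)$. Let $M$ be the cardinal B-spline of order $p$, supported on $[0,p]$, and let $B_j(x)=M(x/\delta-j)$ for $1-p\le j\le N$. We use two textbook facts (de Boor 2001, Chapters IX and XII).

- On $[0,1]$ the $B_j$ are nonnegative, sum to one and span the spline space. On each knot interval exactly $p$ of them are not identically zero, and these are linearly independent there.
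- For $m\in C^p[0,1]$ there is a spline $g$ with $\sup_{[0,1]}|m-g|\le C\delta^p$.

Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of spline values. Its rank is at most $N+p$.

**Lemma 2** *Under (C1), if $N\to\infty$ and $N/n\to0$, then $\|m-Pm\|_\infty=O(N^{-p})$.*

*Proof* Since $m-Pm=(I-P)(m-g)$, it suffices to show $\|P\|_\infty\le C$. Let $\mathbf B=(B_j(i/n))_{i,j}$ and $G=(n\delta)^{-1}\mathbf B^{T}\mathbf B$.

Split the quadratic form of $G$ over the intervals $(j\delta,(j+1)\delta]$. Each interval contributes a form in $p$ coefficients. Its matrix is a Riemann sum, of mesh $1/(n\delta)\to0$, for the fixed positive definite matrix

$$
\Big(\int_0^1M(y+k)M(y+l)\,dy\Big)_{0\le k,l<p}.
$$

Each coefficient occurs in at least one and at most $p$ intervals. Hence, for large $n$, the eigenvalues of $G$ lie in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$.

Put $H=I-G/c_2$. The entries of $H^k$ are bounded by its spectral norm, which is at most $(1-c_1/c_2)^k$. They vanish at distance more than $kp$ from the diagonal. From $G^{-1}=c_2^{-1}\sum_{k\ge0}H^k$ we get

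$$
\|G^{-1}\|_\infty\le c_2^{-1}\sum_{k\ge0}(2kp+1)(1-c_1/c_2)^k\le C.
$$

Finally, $P=(n\delta)^{-1}\mathbf BG^{-1}\mathbf B^T$, where $\|\mathbf B\|_\infty=1$ and $\|\mathbf B^T\|_\infty\le pn\delta+1$. ∎

**Lemma 3** *Assume (C5), and let $Q_L(u)=\mathbb P\{\sup_{[0,L]}|\zeta|>u\}$. For each fixed $L>0$,*

$$
\lim_{u\to\infty}e^{u^2/2}Q_L(u)=L\,C_K^{1/2}/\pi .
$$

*Proof* Write $\lambda=C_K$ and $r(t)=\mathbb E\zeta(0)\zeta(t)$. As $t\to0$, $\{K(\cdot-t)-K\}/t\to-K'$ in $L^2$. By (2), $\{\zeta(t)-\zeta(0)\}/t$ therefore converges in mean square to a variable $D\sim N(0,\lambda)$, and $1-r(t)\sim\lambda t^2/2$. For $t\ne0$, the compactly supported function $K$ is not proportional to $K(\cdot-t)$, so $|r(t)|<1$. By continuity there is $c>0$ with

$$
1-|r(t)|\ge ct^2,\qquad |t|\le L. \tag{6}
$$

*Upper bound.* Let $\Delta=L2^{-j}$ and $\omega=\arccos r(\Delta)$, so that $\omega/\Delta\to\lambda^{1/2}$ as $j\to\infty$. The pair $(\zeta(0),\zeta(\Delta))$ has the law of $(\varrho\cos\Theta,\varrho\cos(\Theta-\omega))$, where $(\varrho,\Theta)$ are the polar coordinates of a standard normal vector in the plane. Here $\Theta$ is uniform and independent of $\varrho$, and $\mathbb P(\varrho>u)=e^{-u^2/2}$.

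Given $\varrho>u$, the set $\{\theta:|\varrho\cos\theta|>u\}$ consists of two arcs. Rotating it by $\omega$ covers new angles of total length at most $2\omega$. Thus

$$
\mathbb P\{|\zeta(0)|\le u<|\zeta(\Delta)|\}\le(\omega/\pi)e^{-u^2/2}.
$$

If $|\zeta|$ exceeds $u$ on the grid $\{0,\Delta,\dots,L\}$, then either $|\zeta(0)|>u$ or one of the $L/\Delta$ steps crosses the level. Letting $j\to\infty$ and using continuity of the paths,

$$
Q_L(u)\le\mathbb P\{|\zeta(0)|>u\}+(L\lambda^{1/2}/\pi)e^{-u^2/2}.
$$

Since $\mathbb P\{|\zeta(0)|>u\}\sim(2/\pi)^{1/2}u^{-1}e^{-u^2/2}$, the upper bound follows.

*Lower bound.* Fix $\gamma>0$ and now take $\Delta=\gamma/u$. The process $X(t)=\zeta(t)-r(t)\zeta(0)$ is independent of $\zeta(0)$. Define

$$
E_u=\big\{|X(k\Delta)|<u\,(1-|r(k\Delta)|)\ \text{ for all integers $k$ with } 0<|k\Delta|\le L\big\}.
$$

On $E_u\cap\{|\zeta(0)|>u\}$ we have $|\zeta(k\Delta)|<|\zeta(0)|$ for all these $k$.

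The interval $[0,L]$ contains at least $L/\Delta$ multiples of $\Delta$. For each of them, consider the event that $|\zeta|$ exceeds $u$ there and is strictly smaller at all the others. These events are disjoint, so stationarity and independence give

$$
Q_L(u)\ge\frac{Lu}{\gamma}\,\mathbb P\{|\zeta(0)|>u\}\,\mathbb P(E_u). \tag{7}
$$

For fixed $k\neq0$, as $u\to\infty$,

$$
\frac{X(k\Delta)}{k\Delta}\to D\ \text{ in mean square},\qquad \frac{u\,(1-|r(k\Delta)|)}{|k\Delta|}\to\frac{\lambda\gamma|k|}{2}.
$$

Hence, for fixed $k_0\ge 1$, the probability that all constraints in $E_u$ with $|k|\le k_0$ hold tends to $\mathbb P(|D|<\lambda\gamma/2)$.

Also $\mathbb EX(t)^2=1-r(t)^2\le2(1-|r(t)|)$. By Chebyshev's inequality and (6), the $k$th constraint fails with probability at most

$$
\frac{2}{u^2(1-|r(k\Delta)|)}\le\frac{2}{c\gamma^2k^2}.
$$

This is summable in $k$, so letting $k_0\to\infty$ gives $\liminf_{u\to\infty}\mathbb P(E_u)\ge\mathbb P(|D|<\lambda\gamma/2)$. By (7),

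$$
\liminf_{u\to\infty}e^{u^2/2}Q_L(u)\ge L\,(2/\pi)^{1/2}\,\gamma^{-1}\,\mathbb P(|D|<\lambda\gamma/2).
$$

The right side tends to $L\lambda^{1/2}/\pi$ as $\gamma\to0$. ∎

**Proof of Proposition 1** Put $T=h^{-1}-2$, $u=b_h+z/a_h$ and $\tau=2e^{-z}$. Then

$$
u^2/2=\log(1/h)+z+\log\{C_K^{1/2}/(2\pi)\}+o(1),
$$

so Lemma 3 gives $TQ_L(u)\to L\tau$ for each $L>0$. By stationarity, the probability in question is $F=\mathbb P\{\sup_{[0,T]}|\zeta|\le u\}$.

Divide $[0,\infty)$ into blocks of length $L$ separated by gaps of length $2$. By (2), the restrictions of $\zeta$ to the blocks are independent. Let $J=\lfloor T/(L+2)\rfloor$. The interval $[0,T]$ contains $J$ blocks and is covered by $J+1$ blocks and $J+1$ gaps. Therefore

$$
\{1-Q_L(u)\}^{J+1}-(J+1)Q_2(u)\le F\le\{1-Q_L(u)\}^{J}.
$$

As $h\to0$, the right side tends to $e^{-\tau L/(L+2)}$ and the left side to $e^{-\tau L/(L+2)}-2\tau/(L+2)$. Letting $L\to\infty$ gives $F\to e^{-\tau}$. ∎

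**Proof of Proposition 3** Put $b=m-Pm$ and $\xi=Pe$. Then $\hat e=e+b-\xi$ and

$$
\hat e^2-e^2=(b-\xi)^2+2be-2e\xi .
$$

Use $(b-\xi)^2\le2b^2+2\xi^2$ for the first term, noting that at most $2nh+1$ kernel weights are nonzero. Use Lemma 1 for the other two. This gives

$$
\sup_{\mathcal I_n}|R|\le C\|b\|_\infty^2+\frac{C}{nh}\big(\|\xi\|^2+\|be\|_*+\|e\xi\|_*\big). \tag{8}
$$

The vector $b$ is deterministic, and $\|b\|_\infty=O(N^{-p})$ by Lemma 2. Kolmogorov's maximal inequality gives $\|be\|_*=O_p(n^{1/2}N^{-p})$.

Let $V_k=P(e_1,\dots,e_k,0,\dots,0)^T$. This is a martingale in $\mathbb R^n$ with $V_n=\xi$. Doob's inequality for the submartingale $\|V_k\|$ yields

$$
\mathbb E\max_{k\le n}\|V_k\|^2\le4\,\mathbb E\|Pe\|^2=4\sum_{i=1}^n\sigma^2(i/n)P_{ii}\le C\operatorname{tr}P\le C(N+p).
$$

Because $P$ is an orthogonal projection,

$$
\sum_{i\le k}e_i\xi_i=\langle V_k,V_n\rangle .
$$

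So both $\|e\xi\|_*$ and $\|\xi\|^2$ are at most $\max_k\|V_k\|^2=O_p(N)$. Substituting into (8) proves the claim. ∎

**Proof of Proposition 2** All bounds below are uniform in $x\in\mathcal I_n$.

*The remainders.* If $g$ is Lipschitz on $[0,1]$, then $S_g(t)=n\int_0^{t/n}g+O(1)$ uniformly on $[0,n]$. Lemma 1 and integration by parts give

$$
\mathcal Kg(x)=\int K(u)g(x+hu)\,du+O\{(nh)^{-1}\}.
$$

Take $g=1$ and $g=\sigma^2$. Taylor's formula and (C5) then give

$$
\hat f(x)=1+O\{(nh)^{-1}\},\qquad A(x)=O\{h^{p_0-1+\theta_0}+(nh)^{-1}\}.
$$

Next apply Lemma 1 with $c=\eta$ and $\psi(u)=K(u)\{\sigma^2(x+hu)-\sigma^2(x)\}$. Here $\int|\psi'|\le Ch$, and $\|\eta\|_*=O_p(n^{1/2})$ by Kolmogorov's inequality. Hence $B(x)=O_p(n^{-1/2})$. By Proposition 3 and (5), $A+B+R=o_p(\rho_n)$.

*The leading term.* Take the coupling in (C4). By adding independent Brownian bridges between integer times, extend the partial sums $S_Z(k)$ to a two-sided Brownian motion $W$. Do this for each sample and work on the product space. This preserves the joint law of the data and makes the two Brownian motions independent.

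The reflection principle and a union bound give $\sup_{0\le t\le n}|W(t)-W(\lfloor t\rfloor)|=O_p(\log^{1/2}n)$. Thus $\sup_{0\le t\le n}|S_\eta(t)-W(t)|=O_p(n^\beta)$, and by Lemma 1 and (5),

$$
\mathcal K\eta(x)=-\frac1{nh}\int_{-1}^1K'(u)W(nx+nhu)\,du+O_p\Big(\frac{n^\beta}{nh}\Big)=\frac{\kappa\,\zeta_s(x/h)}{(nh)^{1/2}}+o_p(\rho_n).
$$

Here $\zeta_s$ is the process (2) built from the Brownian motion $t\mapsto(nh)^{-1/2}W(nht)$.

*The logarithm.* Let $U(x)=v_{n,s}\zeta_s(x/h)$. Proposition 1 shows that $\sup_{\mathcal I_n}U^2=O_p\{\log n/(nh)\}$, which is $o_p(\rho_n)$ by (5). Dividing (4) by $\hat f(x)\sigma^2(x)$ gives

$$
\hat\sigma^2(x)/\sigma^2(x)=1+U(x)+o_p(\rho_n).
$$

The right side tends to $1$ uniformly in probability, which proves positivity. The expansion $\ln(1+y)=y+O(y^2)$ finishes the proof. ∎

**Proof of Theorem 1** The process $\zeta_0=(v_{n,1}\zeta_1-v_{n,2}\zeta_2)/v_n$ is continuous, centered and Gaussian with the covariance of $\zeta$, so it has the law of $\zeta$. Subtracting the two expansions in Proposition 2 gives

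$$
\sup_{x\in\mathcal I_n}\left|\ln\frac{\hat\sigma_1^2(x)}{\hat\sigma_2^2(x)}-\ln\frac{\sigma_1^2(x)}{\sigma_2^2(x)}\right|=v_n\sup_{1\le t\le h^{-1}-1}|\zeta_0(t)|+o_p(\rho_n).
$$

Since $a_h=O(\log^{1/2}n)$ and $v_n^{-1}=O\{(nh)^{1/2}\}$, we have $a_hv_n^{-1}\rho_n=O(1)$. Proposition 1 and Slutsky's theorem now give (3). Taking $z=q_\alpha$ gives the additive band, and exponentiating gives the multiplicative band. ∎
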